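# Resketching Without Collapse: The Rank That Survives Repeated Count Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning can reduce communication by replacing a weight matrix $W$ with its count sketch recovery $H^\top HW$. When this happens in every round, the model passes through a long product of sparse, singular random matrices. In this work, we ask how many dimensions survive. We give an exact asymptotic formula for every initial matrix over every field, valid simultaneously for exponentially many rounds. The rank of the product stops decaying: with $d$ rows and $d/\kappa$ buckets, it settles at $r(\kappa)d$ for a positive constant given by a variational formula. Under heavy compression, all rounds after the first together destroy only a $(1+o(1))\kappa^2e^{-2\kappa}$ fraction of what the first leaves. As collisions become rare, $r(\kappa)$ tends to $2-2\ln2\approx0.614$. We also prove that a long product of random pairwise averaging matrices has rank $(2-2\ln 2+o(1))d$. Our main tool extends the rank formula for sparse random matrices to sparse sketches of an arbitrary matrix.

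## 1 Introduction

In federated learning, a server trains a model with clients that may be too small to hold it. Comfetch (Feng, Rabbani et al., 2021) sends these clients a count sketch $HW$ of each layer, and they compute with the recovered weight $H^\top HW$.

**Repeated sketching.** The formal Comfetch algorithm keeps an unsketched model on the server. In the description of its experiments, the recovered weights are trained locally and then averaged into the next global model. With a fresh sketch in each round, this gives $W_t=H_t^\top H_tW_{t-1}+\Delta_t$, where $\Delta_t$ is the averaged update. The initial model is then carried to round $T$ by

$$M_T=(H_T^\top H_T)\cdots(H_1^\top H_1),$$

and each past update is carried by a product of the same kind. The matrix $M_T$ is also the map computed by a depth-$T$ linear Comfetch network with identity weights. *What is the rank of $M_TW$?*

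General position does not answer this. The kernel and the image of $H^\top H$ are both spanned by sparse vectors, and the second round already destroys a further positive fraction of the rank. Losing just one dimension per round would erase everything in $d$ rounds. We show that the total loss converges, and we compute it.

**Our contributions.** **(1)** We determine the asymptotic rank of a count sketch of an *arbitrary matrix* from the ranks of its randomly pruned versions. **(2)** We determine the rank of $M_TW$ *simultaneously for exponentially many rounds*. **(3)** We prove that the limiting rank of $M_T$ is *a positive fraction of $d$ at every compression ratio*, with sharp asymptotics at both extremes. **(4)** We obtain the limiting rank of *randomized gossip averaging* in closed form.

## 2 Preliminaries and Problem Setup

Throughout, $\mathbb F$ is a field, $d\to\infty$, and the sketch length $c$ satisfies $d/c\to\kappa\in(0,\infty)$.

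### 2.1 Count Sketch

Draw hashes $h(i)\in[c]$ and signs $s(i)\in\{\pm1\}$ for $i\in[d]$, all uniform and independent. Column $i$ of $H\in\mathbb F^{c\times d}$ has the entry $s(i)$ in row $h(i)$ and zeros elsewhere. The recovery matrix $R=H^\top H$ acts by

$$(Rv)_i=s(i)\sum_{j:\,h(j)=h(i)}s(j)v_j .$$

We write $M_T=R_T\cdots R_1$ for a product of independent copies.

### 2.2 Rank Profiles

Let $W$ have $d$ rows and any number of columns. Let $S$ contain each row index independently with probability $y$, and let $W_S$ consist of those rows. The *rank profile* of $W$ is

$$\rho_W(y)=\tfrac1d\,\mathbb E\operatorname{rk}W_S,\qquad y\in[0,1].$$

It is nondecreasing and 1-Lipschitz, and $\rho_W(1)=\operatorname{rk}W/d$. Multiplying rows by nonzero scalars does not change it. The identity matrix has profile $\mathrm{id}(y)=y$.

### 2.3 Standard Inequalities

Suppose that $Z$ is a function of $n$ independent variables, each of which can change it by at most $b$. McDiarmid's inequality states that $\Pr(|Z-\mathbb EZ|\ge t)\le2e^{-2t^2/(nb^2)}$. By Azuma's inequality, a function of a uniform permutation of $[d]$ that changes by $O(1)$ under a transposition has variance $O(d)$. We also use Frobenius' rank inequality, in the form

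$$0\le\operatorname{rk}(M_{T_0}W)-\operatorname{rk}(M_TW)\le\operatorname{rk}M_{T_0}-\operatorname{rk}M_T\qquad(T\ge T_0).\tag{1}$$

## 3 Related Work

The count sketch is due to Charikar et al. (2002). Khaled and Richtárik (2019) study optimization in which iterates are overwritten by compressed copies. Work on sparse embeddings gives sufficient conditions for one sketch to preserve rank or injectivity (Cheung et al., 2013; Beretta et al., 2026). We compute how much rank is lost when it is not preserved.

The closest work concerns a single sparse random matrix. Bordenave et al. (2011) related its real rank to the matching formula of Karp and Sipser (1981). Coja-Oghlan et al. (2023) determined the rank over every field for prescribed row and column degrees, and Glasgow et al. (2023) described the exact rank of sparse random graphs. A product can be encoded as one large block-bidiagonal matrix. However, its law falls outside these models, and an $o(Td)$ error in its rank would be too large for our purpose. For products of *dense* random matrices modulo $p$, Nguyen and Van Peski (2024) show that the corank grows like $\log_pT$, for up to $\exp((\log d)^{1-\varepsilon})$ factors. Long-lived retention of information also appears in the physics of monitored quantum circuits (Gullans and Huse, 2020). We know of no earlier rank formula for long sparse products.

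Several ideas in our proofs are borrowed. Removing short linear relations by pinning random coordinates comes from Montanari (2008) and Coja-Oghlan et al. (2023). Trading observations for pins is a form of adaptive interpolation (Barbier and Macris, 2019), and our regularization follows the Hamilton–Jacobi viewpoint of Mourrat (2021). Reeves (2017) proposed layer-by-layer information formulas for dense networks. The derivative of a rank profile is essentially the EXIT function of coding theory (Ashikhmin et al., 2004).

## 4 The Resketching Recursion

The rank of $W$ does not determine that of $RW$. We show that the rank profile does, and that it determines the next profile as well. Proofs are in Appendix A.

### 4.1 Random Block Sums

Write $p_j(x)=1-(1-x)^j$.

**Theorem 1.** *Let $W$ have rows $f_1,\dots,f_d$ over any field. Fix sizes $j_1,\dots,j_n\in\{1,\dots,J\}$ with sum at most $d$, and let $B_1,\dots,B_n$ be uniformly random disjoint subsets of $[d]$ of these sizes. Put $G(x)=\frac1d\sum_mp_{j_m}(x)$. Then*

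$$\frac1d\,\mathbb E\dim\operatorname{span}\Big\{\sum_{i\in B_m}f_i:m\le n\Big\}=\min_{z\in[0,1]}\max_{x\in[0,1]}\big[\rho_W(z)+G(x)-xz\big]+O_J(d^{-1/6}).$$

*Remark.* If each $f_i$ is a standard basis vector, with bounded repetitions, the block sums form a configuration-model matrix. The right side then becomes the formula of Coja-Oghlan et al. (2023, Theorem 1.1). Their theorem allows unbounded degrees and more general nonzero entries. Theorem 1 allows arbitrary linear dependencies among the $f_i$, which is what lets us iterate it.

### 4.2 One Round

With $N\sim\mathrm{Poisson}(\kappa)$, define

$$g(x,y)=\frac{\mathbb E[p_N(x)p_N(y)]}{\kappa}=\frac{1-e^{-\kappa x}-e^{-\kappa y}+e^{-\kappa(x+y-xy)}}{\kappa}.\tag{2}$$

For a continuous function $\rho$ on $[0,1]$, put

$$\ell(z,y)=\max_{x\in[0,1]}[g(x,y)-xz],\qquad(\mathcal S\rho)(y)=\min_{z\in[0,1]}[\rho(z)+\ell(z,y)].$$

The operator $\mathcal S$ preserves order and is nonexpansive in the supremum norm.

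**Proposition 2.** *Uniformly in $W$, we have $\mathbb E\|\rho_{RW}-\mathcal S\rho_W\|_\infty\to0$. The same holds with the signs fixed arbitrarily.*

## 5 Retention Guarantee

Iterating Proposition 2 handles any fixed number of rounds. Our main result shows that the errors do not accumulate.

**Theorem 3.** *Fix $\mathbb F$, $\kappa$ and $\varepsilon>0$. There is $\eta>0$ such that, for all large $d$ and every matrix $W$ with $d$ rows, with probability at least $1-e^{-\eta d}$,*

$$\Big|\frac{\operatorname{rk}(M_TW)}d-(\mathcal S^T\rho_W)(1)\Big|\le\varepsilon\qquad\text{for all }T\le e^{\eta d}.$$

For $W=I$, the predicted fraction is

$$r_T(\kappa)=\min\Big\{y_0+\sum_{t=1}^T\ell(y_{t-1},y_t):\ y_0,\dots,y_{T-1}\in[0,1],\ y_T=1\Big\}.\tag{3}$$

These numbers are limits of normalized ranks, so they decrease to a limit $r(\kappa)$. Consequently, *$\operatorname{rk}M_T/d\to r(\kappa)$ in probability whenever $T\to\infty$ and $\log T=o(d)$.*

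**Theorem 4.** *The limit satisfies:*

*(a) $r(\kappa)>0$ for every $\kappa>0$;*

*(b) $\kappa\,r(\kappa)=1-e^{-\kappa}-(1+o(1))\kappa^2e^{-2\kappa}$ as $\kappa\to\infty$;*

*(c) $r(\kappa)\to2-2\ln2$ as $\kappa\to0$.*

To prove Theorem 3, we follow a random vector modulo a prime. Until it becomes nearly constant, it keeps returning to a state in which all values are about equally frequent. Its first visit to a nearly constant state therefore occurs within a bounded window of such a return, and Proposition 2 controls the rank of that window. The proofs are in Appendices B and C.

*Remark 1.* The exponential horizon is optimal up to the value of $\eta$. A hash uses only the first $\lfloor\varepsilon c\rfloor$ buckets with probability at least $(\varepsilon/2)^d$. After $(3/\varepsilon)^d$ rounds, the rank is therefore at most $\varepsilon c$ with high probability.

*Remark 2.* Over $\mathbb R$, nearly all surviving directions shrink at most exponentially. We have $\mathbb E\|M_T\|_F^2=d(1+\frac{d-1}c)^T$, so with probability at least $1-2^{-T}$ the singular values satisfy $\sum_i\ln(1+\sigma_i^2)=O_\kappa(Td)$. The nonzero singular values of an integer matrix have product at least 1. Hence at most $\varepsilon d$ of them lie below $e^{-O_\kappa(T/\varepsilon)}$.

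## 6 Examples

### 6.1 Short Products and Low-Rank Weights

Equation (3) gives $\kappa r_1=1-e^{-\kappa}$, the fraction of nonempty buckets. It also gives

$$\kappa r_2=\min_z\max_x\,[2-e^{-\kappa z}-e^{-\kappa x}-\kappa xz],$$

the Karp–Sipser expression for a random bipartite graph of average degree $\kappa$. Theorem 4(b) says that under heavy compression the later rounds are almost lossless. At $\kappa=10$, which is 90% compression, the term $\kappa^2e^{-2\kappa}$ is about $2\times10^{-7}$.

Suppose next that $W$ has rank $\alpha d$ and that any $\alpha d$ of its rows are independent. Then $\rho_W=\min(\mathrm{id},\alpha)+o(1)$. Since $\ell\ge0$ and $\ell(1,y)=0$, we have $\mathcal S\min(\rho,\alpha)=\min(\mathcal S\rho,\alpha)$. The surviving fraction is thus $\min(\alpha,r(\kappa))$. *Such a matrix keeps all but $o(d)$ of its rank exactly when $\alpha\le r(\kappa)$.*

### 6.2 Gossip Averaging

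In randomized gossip on $d$ nodes, each step picks a uniform pair of distinct nodes and replaces both values by their average. The speed of convergence is well understood (Boyd et al., 2006; Chatterjee et al., 2022). We count the dimensions of the initial state that remain exactly recoverable when the schedule is known.

**Theorem 5.** *Let $P_t$ be the real matrix of $t$ independent gossip steps. If $t/d\to\infty$ and $\log t=o(d)$, then $\operatorname{rk}P_t/d\to2-2\ln2$ in probability.*

The proof is in Appendix D.

## 7 Conclusion

We determined how much rank survives repeated count sketching, for every initial matrix and over an exponentially long horizon. All but an arbitrarily small fraction of the loss occurs in a bounded number of rounds.

Our results concern the linear map applied by the sketches. They do not bound test accuracy or model the dependence of updates on the current weights, and they assume fully independent hashes. Two natural next questions are the limiting singular value distribution and the rank when arbitrary invertible weights are placed between the sketches.

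# Appendix

## A Proofs of Theorem 1 and Proposition 2

Implicit constants depend only on $J$. Put $w_0=\lceil d^{1/2}\rceil$, $w=\lceil d^{2/3}\rceil$ and $\lambda=d^{5/6}$. Discarding at most $2w$ blocks changes each side of Theorem 1 by at most $2w/d$. We may therefore assume that $\sum_mj_m\le d-2w$.

### A.1 Blocks and Pins

In *state* $(m,k)$ we have the blocks $B_1,\dots,B_m$ and $k$ *pins*, which are distinct uniform indices outside these blocks. All other indices are *free*. Let $V$ be the span of the $m$ block sums and the pinned rows. Put $U_m(k)=\mathbb E\dim V$, interpolated linearly in $k$.

With $K_m=\sum_{m'>m}j_{m'}$, the function $U_m$ is defined at least on $[0,K_m+2w]$. It is nondecreasing and 1-Lipschitz. We want $U_n(0)$. Comparing a binomial number of rows with its mean gives $U_0(dz)=d\rho_W(z)+O(\sqrt d)$.

Let $X_{m,k}$ be the fraction of free indices $i$ with $f_i\notin V$. For two distinct uniform free indices $i,i'$,

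$$U_m(k+1)-U_m(k)=\mathbb EX_{m,k},$$

$$D_{m,k}:=\mathbb EX_{m,k}-\mathbb EX_{m,k+1}=\Pr\big(f_{i'}\in(V+\mathbb Ff_i)\setminus V\big).$$

In particular, $D_{m,k}\ge0$ and $\sum_kD_{m,k}\le1$.

Write $j=j_m$ and $\Gamma_m(k)=U_m(k)-U_{m-1}(k)$. For integer $k$, this is the probability that, in state $(m-1,k)$, the sum of $j$ distinct uniform free rows lies outside $V$. It is nonincreasing in $k$, because additional pins enlarge $V$.

**Lemma 6.** *For integers $0\le k\le K_m+w$,*

$$-O\Big(\sqrt{D_{m-1,k}+1/w}\Big)\le\Gamma_m(k)-\mathbb E\,p_j(X_{m-1,k})\le O(1/w).$$

*Proof.* Condition on the state $(m-1,k)$, which has at least $w$ free indices. By comparison with sampling with replacement, some summand lies outside $V$ with probability $p_j(X_{m-1,k})+O(1/w)$. This gives the upper bound.

Let $Y$ be the largest fraction of free indices whose rows lie in a single nonzero coset of $V$. Suppose that a given summand lies outside $V$ while the sum lies in $V$. That summand must then belong to a nonzero coset determined by the other summands. A union bound shows that such a cancellation has conditional probability at most $jY+O(1/w)$.

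Two independent free indices with rows in the same nonzero coset either coincide or realize the event defining $D_{m-1,k}$. Hence $\mathbb EY^2\le D_{m-1,k}+1/w$, and the lower bound follows from Cauchy–Schwarz. ∎

### A.2 The Upper Bound

Fix $z\in[0,1]$, and let $x$ maximize $G(x)-xz$ on $[0,1]$. Put $\beta_m=p'_{j_m}(x)\in[0,j_m]$ and $a_m=p_{j_m}(x)-\beta_mx$. Concavity gives $p_{j_m}(X)\le a_m+\beta_mX$ for all $X\in[0,1]$. By Lemma 6 and the monotonicity of $\Gamma_m$,

$$\Gamma_m(k)\le a_m+\beta_mU'_{m-1}(k)+O(1/w)$$

for almost every $k\in[0,K_m+w]$.

Let $\bar U_m(k)=\frac1w\int_0^wU_m(k+t)\,dt$. Its derivative is $(1/w)$-Lipschitz. Averaging the last display therefore gives

$$\bar U_m(k)\le\bar U_{m-1}(k+\beta_m)+a_m+O(1/w)\qquad(0\le k\le K_m).$$

Since $k+\beta_m\le K_{m-1}$, we can iterate from $(m,k)=(n,0)$. With $z'=G'(x)=\frac1d\sum_m\beta_m$, we obtain

$$U_n(0)/d\le\rho_W(z')+G(x)-xz'+O(d^{-1/3}).$$

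If $0<x<1$, then $z'=z$. If $x=0$, then $z'\le z$, and if $x=1$, then $z'\ge z$. As $\rho_W$ is nondecreasing and 1-Lipschitz, in every case $\rho_W(z')-xz'\le\rho_W(z)-xz$. Minimizing over $z$ proves the upper bound.

### A.3 The Lower Bound

Here we choose $\beta_m$ adaptively. For real $k\in[0,K_m]$, define

$$\tilde U_m(k)=\min_{k'}\Big[U_m(k')+\frac{(k-k')_+^2}{2\lambda}\Big],$$

where $k'$ ranges over the integers in the domain of $U_m$. Monotonicity and the Lipschitz bound give $|\tilde U_m(k)-U_m(k)|\le\lambda$.

Choose a minimizer $k'\le\lceil k\rceil\le K_m$, and put $x_0=(k-k')_+/\lambda$. By minimality, for integers $1\le t\le w$,

$$U_m(k'+t)-U_m(k')\ge x_0t-\frac{t^2}{2\lambda}.\tag{4}$$

Taking $t=1$ shows that $x=\min(x_0,1)$ is within $1/\lambda$ of $x_0$. Because $\Gamma_m$ is nonincreasing, (4) also holds with $U_{m-1}$ in place of $U_m$.

Choose $0\le i<w_0$ with $D_{m-1,k'+i}\le1/w_0$, and write $X=X_{m-1,k'+i}$. Starting from state $(m-1,k'+i)$, add pins until there are $k'+w$ of them. Let $Z$ be the resulting gain in dimension. It has three properties:

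- Given the starting state, each new pin lies outside the starting span with probability $X$. Thus $\mathbb E[Z\mid\text{state}]\le wX$.
- Inequality (4) gives $\mathbb EZ\ge xw-w^2/(2\lambda)-w_0$.
- If blocks and pins are read from one uniform permutation, a transposition changes $Z$ by $O(1)$. Thus $\mathbb E|Z-\mathbb EZ|=O(\sqrt d)$.

Together these give

$$\mathbb E(x-X)_+\le\frac w{2\lambda}+\frac{w_0}w+O\Big(\frac{\sqrt d}w\Big)=O(d^{-1/6}).$$

The function $p_j$ is increasing and $J$-Lipschitz, so Lemma 6 yields

$$\Gamma_m(k')\ge\Gamma_m(k'+i)\ge p_j(x)-O(d^{-1/6}).$$

Set $\beta_m=p_j'(x)\in[0,j_m]$. Using $k'$ as a candidate in the definition of $\tilde U_{m-1}(k+\beta_m)$, we get

$$\begin{aligned}\tilde U_{m-1}(k+\beta_m)&\le\tilde U_m(k)-\Gamma_m(k')+\beta_mx_0+\frac{\beta_m^2}{2\lambda}\\&\le\tilde U_m(k)-\max_{x'\in[0,1]}[p_j(x')-\beta_mx']+O(d^{-1/6}).\end{aligned}$$

The last step holds because, by concavity, the maximum is attained at $x$.

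Iterate from $(n,0)$ and put $z=\frac1d\sum_m\beta_m\in[0,1]$. A sum of maxima is at least the maximum of the sum, so

$$U_n(0)/d\ge\rho_W(z)+\max_x[G(x)-xz]-O(d^{-1/6}).$$

This proves Theorem 1. ∎

### A.4 Proof of Proposition 2

Fix the signs and absorb them into the rows of $W$, which leaves its profile unchanged. The row space of $(RW)_S$ is spanned by the sums over those buckets that meet $S$. At most $d/J$ buckets have size greater than $J$, and we discard them. Given their labels and sizes, the remaining buckets meeting $S$ are uniformly random disjoint sets, so Theorem 1 applies.

For each $j\le J$, the number of these buckets of size $j$, divided by $d$, has mean

$$\kappa^{-1}\Pr(N=j)\,p_j(y)+o(1).$$

It concentrates by McDiarmid's inequality. The terms with $N>J$ contribute at most $1/J$ to (2). Letting $d\to\infty$ and then $J\to\infty$ gives $\mathbb E\rho_{RW}(y)=\mathcal S\rho_W(y)+o(1)$, uniformly in $W$ and $y$.

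Changing $h(i)$ alters only row $i$ and column $i$ of $R$, so it changes $\rho_{RW}(y)$ by at most $2/d$. McDiarmid's inequality on a finite grid of values of $y$, together with the Lipschitz property of profiles, completes the proof. ∎

## B Proof of Theorem 3

### B.1 A Fixed Number of Rounds

Proposition 2 is uniform in $W$, and $\mathcal S$ is nonexpansive. By induction, $\mathbb E\|\rho_{M_TW}-\mathcal S^T\rho_W\|_\infty\to0$ for each fixed $T$. Changing one of the $Td$ pairs $(h_t(i),s_t(i))$ changes $\operatorname{rk}(M_TW)$ by at most 2. Thus, for fixed $T$ and $\varepsilon$, uniformly in $W$,

$$\Pr\big(|\operatorname{rk}(M_TW)/d-\mathcal S^T\rho_W(1)|>\varepsilon\big)\le e^{-\Omega(d)}.\tag{5}$$

In particular, $r_T$ decreases to a limit $r$.

### B.2 From Bounded Windows to Long Products

Fix a prime $p$. Call $v\in\mathbb F_p^d$ *$\delta$-constant* if some value occupies at least $(1-\delta)d$ coordinates. Call it *$\delta$-balanced* if every value has frequency within $\delta$ of $1/p$. The next lemma applies to general random matrices.

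**Lemma 7.** *For each $d$, let $R_1,R_2,\dots$ be i.i.d. random $d\times d$ matrices over $\mathbb F_p$, with products $M_T$. Let $\alpha\le1$, and assume the following.*

*(i) The law of $R_1$ is invariant under conjugation by permutation matrices.*

*(ii) For every small $\delta>0$ there is a fixed $m$ such that $M_mv$ is $\delta$-balanced with probability $1-e^{-\Omega(d)}$, uniformly over all $v$ that are not $\delta$-constant.*

*(iii) For every fixed $T$, $\Pr(\operatorname{rk}M_T<\alpha d)\le e^{-\Omega(d)}$.*

*Then for every $\varepsilon>0$ there is $\eta>0$ such that, for large $d$, with probability at least $1-e^{-\eta d}$, we have $\operatorname{rk}M_T\ge(\alpha-3\varepsilon)d$ for all $T\le e^{\eta d}$.*

*Proof.* By Stirling's formula, we can choose $\delta$ so that, for large $d$, at most $p^{\varepsilon d}$ vectors are $\delta$-constant and every $\delta$-balanced vector has at least $p^{(1-\varepsilon)d}$ distinct rearrangements.

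Let $v_0$ be uniform and independent of the matrices, and put $v_t=M_tv_0$. Call a time $t$ *fresh* if $t=0$ or $v_t$ is $\delta$-balanced. By (i), the coordinates of $v_t$ are exchangeable. Hence, for every vector $u$,

$$\Pr(t\text{ is fresh and }v_t=u)\le p^{-(1-\varepsilon)d}.\tag{6}$$

Call a vector *intermediate* if it is neither $\delta$-constant nor $\delta$-balanced. By (ii) and the Markov property, there is a fixed multiple $L$ of $m$ such that, for every $t$,

$$\Pr(v_t,\dots,v_{t+L}\text{ are all intermediate})\le p^{-d}.\tag{7}$$

Let $\mathcal G$ be the event that $R_{s+L+1}\cdots R_{s+1}$ has rank at least $\alpha d$ for every $0\le s\le T$. By (iii), it fails with probability at most $(T+1)e^{-\Omega(d)}$.

Suppose that $v_T=0$ and that $\mathcal G$ holds. Let $\tau$ be the first time at which the vector is $\delta$-constant, and let $\sigma$ be the last fresh time with $\sigma\le\tau$. By (7), the case $\tau-\sigma>L+1$ has probability at most $Tp^{-d}$.

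In the remaining case, there are $s\le T$ and $0\le j\le L+1$ such that $s$ is fresh, the matrix $A=R_{s+j}\cdots R_{s+1}$ has rank at least $\alpha d$, and $Av_s$ is $\delta$-constant. For fixed $s$ and $j$, the matrix $A$ is independent of $v_s$. When its rank is at least $\alpha d$, it maps at most $p^{(1-\alpha+\varepsilon)d}$ vectors to $\delta$-constant ones. Applying (6) and a union bound, we get

$$\mathbb E\big[p^{-\operatorname{rk}M_T}\mathbf 1_{\mathcal G}\big]=\Pr(v_T=0,\ \mathcal G)\le(T+1)(L+3)\,p^{-(\alpha-2\varepsilon)d}.$$

Markov's inequality now gives

$$\Pr\big(\operatorname{rk}M_T<(\alpha-3\varepsilon)d\big)\le(T+1)\big((L+3)p^{-\varepsilon d}+e^{-\Omega(d)}\big).$$

Take $T=\lfloor e^{\eta d}\rfloor$ with $\eta$ small. Shorter products have at least the same rank. ∎

### B.3 Count Sketches Satisfy the Hypotheses

Condition (i) is immediate, and (5) gives (iii) for every $\alpha<r$. For (ii), let $\omega=e^{2\pi\mathrm i/p}$ and $\hat v(\xi)=\frac1d\sum_i\omega^{\xi v_i}$ for $\xi\in\mathbb F_p\setminus\{0\}$. Independence of the hashes and signs gives

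$$\mathbb E\,\omega^{\xi(Rv)_i}=\omega^{\xi v_i}\prod_{j\ne i}\Big(1-\frac{1-\operatorname{Re}\omega^{\xi v_j}}c\Big).$$

Therefore, uniformly in $v$,

$$\mathbb E\,\widehat{Rv}(\xi)=F(\hat v(\xi))+o(1),\qquad F(a)=a\,e^{-\kappa(1-\operatorname{Re}a)}.$$

Any fixed deviation from this mean has probability $e^{-\Omega(d)}$. To see this, restrict the sum defining $\widehat{Rv}(\xi)$ to coordinates in buckets of size at most $J$. Both the restricted sum and the fraction of omitted coordinates have bounded differences $O(J/d)$. The mean of that fraction is arbitrarily small for large $J$, so McDiarmid's inequality gives the claim.

Let $\delta\le1/2$, and suppose that $v$ is not $\delta$-constant. At least $\delta d$ of its coordinates are nonzero, so $\operatorname{Re}\hat v(\xi)\le1-\delta'$ with $\delta'=\delta(1-\cos(2\pi/p))\le1$. The continuous map $F$ preserves the set $\{|a|\le1,\ \operatorname{Re}a\le1-\delta'\}$, and on this set $|F(a)|\le e^{-\kappa\delta'}|a|$.

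Choose $m$ with $e^{-m\kappa\delta'}\le\delta/2$. With probability $1-e^{-\Omega(d)}$, every nontrivial Fourier coefficient of $M_mv$ has modulus at most $\delta$. By Fourier inversion, $M_mv$ is then $\delta$-balanced.

### B.4 Completing the Proof

Let $p$ be the characteristic of $\mathbb F$, or let $p=2$ in characteristic zero. Since $M_T$ has integer entries, its rank over $\mathbb F$ is at least its rank over $\mathbb F_p$. Choose $T_0$ with $r_{T_0}\le r+\varepsilon$.

Apply (5), and apply Lemma 7 with $\alpha=r-\varepsilon$. With probability $1-e^{-\Omega(d)}$,

$$\operatorname{rk}M_{T_0}-\operatorname{rk}M_T\le6\varepsilon d\qquad(T_0\le T\le e^{\eta d}).$$

By (1), the rank of $M_TW$ also falls by at most $6\varepsilon d$ over this range.

The block-diagonal matrix formed from $n$ copies of $W$ has the same profile as $W$. Apply (1) and (5) to it, and let $n\to\infty$ with $W$ and $T$ fixed. This gives, for every $W$ and every $T\ge T_0$,

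$$0\le\mathcal S^{T_0}\rho_W(1)-\mathcal S^T\rho_W(1)\le r_{T_0}-r_T\le\varepsilon.$$

Combine these two bounds with (5) for $T\le T_0$. Rescaling $\varepsilon$ and decreasing $\eta$ proves the theorem. ∎

## C Proof of Theorem 4

By (2), the function $g$ is symmetric, and it is increasing and concave in each argument. It also satisfies $\partial_x\partial_yg\ge0$ and $0\le g(x,y)\le x$.

Upper bounds on $r$ come from choosing a sequence in (3). For lower bounds we use the following consequence of the monotonicity of $\mathcal S$:

$$\phi\le\mathrm{id}\ \text{ and }\ \mathcal S\phi\ge\phi\quad\Longrightarrow\quad r\ge\phi(1).\tag{8}$$

**Lemma 8.** *Fix $a\in(0,1)$ and put $\psi=g(a,\cdot)$. Then $r\ge g(a,a)$, provided that*

$$\Phi(z):=\psi(z)+\max_{x\in[0,a]}[\psi(x)-xz]\ge\psi(a)\qquad\text{for all }z\in[0,a].\tag{9}$$

*Proof.* Take $\phi(y)=\psi(\min(y,a))$, so that $\phi\le\mathrm{id}$. Given $y$ and $z$, we need an $x$ with $\phi(z)+g(x,y)-xz\ge\phi(y)$. If $z\ge a$, take $x=0$. Otherwise take the maximizer in (9). With $y'=\min(y,a)$, the inequality $\partial_x\partial_yg\ge0$ gives

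$$g(x,y)\ge g(x,y')\ge\phi(y)+\psi(x)-\psi(a).$$

Together with (9), this is the required inequality. Now apply (8). ∎

### C.1 Positivity

As $a\to0$, we have $g(a,a)/a^2\to\mathbb EN^2/\kappa=1+\kappa$. Choose $a$ with $\psi(a)\ge a^2$. By concavity, $\psi(z)\ge az$ on $[0,a]$, so the choice $x=a$ verifies (9). This proves (a).

### C.2 Heavy Compression

Fix $\theta>1/2$, and put $\delta=\theta\kappa e^{-\kappa}$ and $a=1-\delta$. From (2),

$$e^{-\kappa x}-\delta e^{-\kappa a}\le\psi'(x)\le e^{-\kappa x},\qquad\kappa g(a,a)=1-e^{-\kappa}-(2\theta+o(1))\kappa^2e^{-2\kappa}.\tag{10}$$

**Lower bound.** Suppose that (9) fails along a sequence $\kappa\to\infty$. It holds at both endpoints, so $\Phi$ has a minimizer $z\in(0,a)$. The corresponding maximizer $x$ is unique, since $\psi$ is strictly concave. The envelope theorem gives $x=\psi'(z)>0$.

If $x=a$, concavity gives $\psi(z)\ge az$, and (9) holds at $z$. So $x<a$, and hence $z=\psi'(x)$. These two equations are symmetric and give $\Phi(x)=\Phi(z)$, so we may assume that $z\ge x$. By (10), $e^{-\kappa z}\le x+o(1)\le z+o(1)$, which forces $e^{-\kappa z}=o(1)$.

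Put $t=a-z>0$, $\delta'=\delta(1-e^{-\kappa a})$ and $u=t+\delta'$. By (10), $\psi'(x')-z\ge u-\kappa x'$ for every $x'\in[0,1]$. Evaluating at $x'=u/\kappa\le a$ shows that the maximum in (9) is at least $u^2/(2\kappa)$. The failure of (9) therefore implies

$$\tfrac12(t+\delta')^2<\kappa(\psi(a)-\psi(z))\le e^{-\kappa a}(e^{\kappa t}-1).$$

The right side is at most $e^{-\kappa z}=o(1)$, so $t=o(1)$. It is then at most $e^{-\kappa/2}$, so $\kappa t=o(1)$. Hence it equals $(1+o(1))\kappa te^{-\kappa}$. The left side is at least $2t\delta'=(2\theta+o(1))\kappa te^{-\kappa}$, a contradiction.

Thus (9) holds for large $\kappa$. Lemma 8 and (10), with $\theta\downarrow1/2$, give the lower bound in (b).

**Upper bound.** Take $\theta=1$ and $b=\psi'(a)=(1+o(1))e^{-\kappa}$. Use the sequence $0,b,a,1$ in (3). Its three costs are

$$\ell(0,b)=b-(1+o(1))\frac{\kappa b^2}2,\qquad\ell(b,a)=g(a,a)-ab,$$

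$$\ell(a,1)=\frac{1-a+a\ln a}\kappa=(1+o(1))\frac{\delta^2}{2\kappa}.$$

They sum to $g(a,a)+(1+o(1))\kappa e^{-2\kappa}$. By (10), this proves (b).

### C.3 Rare Collisions

As $\kappa\to0$, the Poisson series in (2) gives

$$g(x,y)=xy\Big[1+\frac\kappa2\big((2-x)(2-y)-2\big)+O(\kappa^2)\Big].\tag{11}$$

This expansion is uniform on $[0,1]^2$ and may be differentiated in $x$, because $p_j(x)\le jx$ and $p_j'\le j$. Let $q(y)=2-2/(2-y)$. Then

$$(2-q(y))(2-y)=2,\qquad q'\le-\tfrac12,\qquad\int_0^1q=2-2\ln2=:r_*.$$

Fix a small $\varepsilon>0$, and let $\kappa$ be sufficiently small in terms of $\varepsilon$.

**Lower bound.** Take $\phi(y)=\int_0^y(q-\varepsilon)_+$, which is concave and at most $y$. Given $y$ and $z$, put $x=\phi'(z)$ and $Q=\phi(z)+x(y-z)-\phi(y)\ge0$. To apply (8), it suffices to show that $Q+g(x,y)-xy\ge0$.

This is clear if $x=0$. Otherwise $(2-x)(2-z)\ge2+\varepsilon$, and there are two cases.

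- If $y\le z+\varepsilon/4$, then $(2-x)(2-y)\ge2+\varepsilon/2$, so $g(x,y)\ge xy$ by (11).
- If $y>z+\varepsilon/4$, then $Q\ge\int_0^{\varepsilon/4}\min(x,t/2)\,dt\ge x\varepsilon^2/64$, while $g(x,y)-xy\ge-O(\kappa)x$.

Hence $r\ge\phi(1)\ge r_*-\varepsilon$.

**Upper bound.** We build a sequence for (3) backwards. Its last step goes from $1-\varepsilon$ to $1$ and costs at most $\varepsilon$, since $g(x,1)\le x$. Given $y\in[\varepsilon,1-\varepsilon]$, choose its predecessor to be

$$z=\partial_xg(q(y),y)=y-\kappa y(1-y)+O(\kappa^2).$$

By concavity, the maximum defining $\ell(z,y)$ is attained at $q(y)$. Thus

$$\ell(z,y)=q(y)(y-z)+O(\kappa^2)\le\int_z^yq+O(\kappa^2).$$

After $O(1/(\kappa\varepsilon))$ steps we reach some $y_0\in[0,\varepsilon)$. The total cost is at most $r_*+2\varepsilon+O(\kappa/\varepsilon)$.

We have shown that there is an absolute constant $C$ such that, for $\kappa\le\kappa_0(\varepsilon)$,

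$$r_T(\kappa)\ge r_*-\varepsilon\ \text{ for all }T,\qquad r_T(\kappa)\le r_*+3\varepsilon\ \text{ for }T\ge\frac C{\kappa\varepsilon}.\tag{12}$$

This proves (c). ∎

## D Proof of Theorem 5

**Linearly many steps.** Work over either $\mathbb R$ or $\mathbb F_3$. Fix positive integers $\tau$ and $T$, with $T$ large, and put $\kappa=2\tau/T$. Split $\tau d$ gossip steps into $T$ batches of $\kappa d/2+O(1)$ steps each.

We compare one batch with a matrix $A$ defined as follows. Take a recovery matrix with $c=\lceil d/\kappa\rceil$ and all signs $+1$, and halve the rows that belong to buckets of size two. Row scaling preserves profiles, so Proposition 2 applies to $A$. A product of $T$ independent copies therefore has expected rank $(r_T(\kappa)+o(1))d$.

In a batch, an expected $O(\kappa^2d)$ pairs meet another pair, and the remaining pairs form a matching. In the hash, an expected $O(\kappa^2d)$ coordinates lie in buckets of size at least three, and the buckets of size two form a matching. Each matching is uniform given its size, and each size is within $O(\kappa^2d)+o(d)$ of $\kappa d/2$ in $L^1$.

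Couple the two matchings so that one contains the other. The batch product and $A$ then differ in an expected $O(\kappa^2d)+o(d)$ rows. Replacing the batches one at a time gives

$$\big|\mathbb E\operatorname{rk}P_{\tau d}/d-r_T(\kappa)\big|\le O(\kappa\tau)+o(1).$$

Let $d\to\infty$ and then $T\to\infty$. By (12), over both fields,

$$\liminf_d\frac{\mathbb E\operatorname{rk}P_{\tau d}}d\ge r_*\ \text{ for every }\tau,\qquad\limsup_d\frac{\mathbb E\operatorname{rk}P_{\tau d}}d\le r_*+3\varepsilon\ \text{ for }\tau\ge C/\varepsilon.$$

Changing one gossip step changes the rank by at most 2, so these ranks concentrate exponentially. Since rank is nonincreasing in time, this proves the upper bound in Theorem 5.

**Exponentially many steps.** Apply Lemma 7 over $\mathbb F_3$, taking each $R_t$ to be a product of $d$ gossip steps. Condition (i) is clear, and we have just verified (iii) for every $\alpha<r_*$.

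For (ii), note that averaging over $\mathbb F_3$ replaces both $v_i$ and $v_j$ by $-(v_i+v_j)$. One step changes $a=\hat v(1)$ by at most $4/d$, with conditional mean $\frac2{d-1}(\bar a^2-a)$. Measure time in units of $d$ steps. By the Azuma and Grönwall inequalities, on any bounded time interval $a$ stays within any fixed distance of the solution of

$$\dot a=2(\bar a^2-a),$$

except with probability $e^{-\Omega(d)}$.

Along this equation, $|a|$ decreases at rate at least $2|a|(1-|a|)$. If $v$ is not $\delta$-constant, then $|a|$ starts bounded away from 1, so the solution has $|a|\le\delta/2$ after a time depending only on $\delta$. Since $\hat v(2)=\overline{\hat v(1)}$, Fourier inversion gives (ii).

Lemma 7 now gives rank at least $(r_*-o(1))d$ over $\mathbb F_3$ with high probability, whenever $\log t=o(d)$. The entries of $P_t$ lie in $\mathbb Z[1/2]$, so its real rank is at least its rank over $\mathbb F_3$. ∎
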